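# Sphericity on an Unknown Subspace: A Lower Bound for Invariant Tests under General Populations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The four-moment sphericity criterion of Yuan, Zhou, Pan and Shen vanishes at every multiple of a projection matrix. This paper bounds the power of all orthogonally invariant tests of that larger hypothesis, with the rank unknown. Let $r=(\mathrm{tr}\,\Sigma)^2/\mathrm{tr}\,\Sigma^2$, $\psi=\mathrm{tr}\,\Sigma\,\mathrm{tr}\,\Sigma^3/(\mathrm{tr}\,\Sigma^2)^2-1$ and $\mu=\psi\sqrt{n^3/(6r)}$. Suppose that the sample size $n\to\infty$, that $n/r\to0$, that $\|\Sigma\|=O(\mathrm{tr}\,\Sigma^2/\mathrm{tr}\,\Sigma)$, and that the ratio of $r$ to the dimension $p$ stays away from one. For every population generated by i.i.d. components with a finite fourth moment, discrete ones included, the power of an invariant level-$\alpha$ test, averaged over orientations, is at most $\Phi((1-r/p)^{-3/2}\mu-z_\alpha)+o(1)$. A three-moment test has power $\Phi(\mu-z_\alpha)+o(1)$, so it is optimal among invariant tests when $r/p\to0$. For normal data it is optimal among all tests. The proof approximates a random compression of $\Sigma$ by a matrix beta law in total variation. When $r\asymp p$ and the excess kurtosis is known and nonzero, a non-invariant test detects a fixed $\psi>0$ from $O(\log p)$ observations, whereas invariant tests need order $p^{1/3}$.

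**Keywords:** Sphericity test; Unknown rank; Power envelope; Matrix beta distribution; Total variation.

## 1. Introduction

Many tests for large covariance matrices start from an inequality between spectral moments and estimate the gap between its two sides. Let $X_1,\dots,X_n$ be i.i.d. $p$-dimensional vectors with mean zero and covariance matrix $\Sigma$. Put $t_k=\mathrm{tr}\,\Sigma^k$ and $\alpha_k=t_k/p$. For general populations, Yuan et al. (2021) test sphericity and identity by estimating
$$\frac{\alpha_4}{\alpha_2^2}-\frac{\alpha_2}{\alpha_1^2}\qquad\text{and}\qquad\alpha_4-2\alpha_3+\alpha_2 .$$
Among nonzero nonnegative definite matrices, the second quantity vanishes exactly at the projections, and the first exactly at their multiples. We call the latter matrices *flat*. Their sphericity criterion thus leads to the problem
$$H_0:\ \Sigma=\sigma^2P\quad\text{vs.}\quad H_1:\ \Sigma\text{ is not flat},\tag{1}$$
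where $\sigma>0$ is unknown and $P$ is an unknown orthogonal projection of unknown rank at least $n$.

A test is *invariant* if it is unchanged when all observations undergo the same orthogonal transformation. Equivalently, it depends on $X=(X_1,\dots,X_n)$ only through $X'X$. All tests based on sample eigenvalues are invariant, however many moments they use. We ask how powerful such a test can be for (1).

Optimality theory is available for normal data with a null matrix of full rank (Onatski et al. (2013); Cai and Ma (2013)). The discrete analogue of (1) is testing uniformity on an unknown support. Batu and Canonne (2017) and Diakonikolas et al. (2017) treated it by comparing second and third power sums, and our test follows that idea.

The closest lower bounds compare $X'X$ with a Gaussian matrix. Bubeck et al. (2016) and Rácz and Richey (2019) studied isotropic normal data, and Bubeck and Ganguly (2018) studied isotropic log-concave data. Eldan and Mikulincer (2020) and Brennan et al. (2022) allowed a general $\Sigma$ for normal data, with the diagonal of $X'X$ removed. In our setting such comparisons stop at $n^3\asymp r$, where $r=t_1^2/t_2$. Chételat and Wells (2019) went beyond that range for isotropic Wishart matrices. Bailly et al. (2026) studied two-moment Wishart approximations by Stein's method. Meckes and Meckes (2020) gave Gaussian approximations in Wasserstein distance for submatrices of a randomly rotated matrix.

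Our lower bound covers the whole range $n=o(r)$ and needs neither normality nor a density. Its constant is exact when $r/p\to0$ or the population is normal. The main tool is a total variation approximation of a random $n\times n$ compression of $\Sigma$ by a matrix beta law. We borrow from Brennan et al. (2022) the device of adding eigenvalues one at a time, but our reference law is non-Gaussian and changes at each step.

Section 2 gives the assumptions and two distributional results. Section 3 contains the tests and the lower bound, Section 4 an example, and Section 5 concluding remarks. Proofs are in the appendices.

## 2. Moment estimators and random compressions

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\Sigma\ne0$, and define
$$r=\frac{t_1^2}{t_2},\qquad \psi=\frac{t_1t_3}{t_2^2}-1=\frac{t_1}{t_2^2}\sum_i\lambda_i\Big(\lambda_i-\frac{t_2}{t_1}\Big)^2,\qquad \mu=\psi\sqrt{\frac{n^3}{6r}} .$$
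Then $\psi=0$ if and only if $\Sigma$ is flat, in which case $r$ is its rank. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $z_\alpha=\Phi^{-1}(1-\alpha)$ for a fixed $\alpha\in(0,1)$. Fix $M\ge2$.

**Assumption 1:** $X_j=\Sigma^{1/2}w_j$, where $\Sigma^{1/2}$ is the nonnegative definite root. The entries of $W=(w_1,\dots,w_n)$ are i.i.d. from a fixed law with mean $0$, variance $1$ and fourth moment $3+\Delta<\infty$.

**Assumption 2:** $\|\Sigma\|\le Mt_2/t_1$.

**Assumption 3:** $r\le(1-1/M)p$.

Assumptions 2 and 3 hold for some $M$ and all large $p$ if $\|\Sigma\|$ is bounded and the spectral distribution has a limit that is not a point mass. They also allow $r=o(p)$.

Let $\sum^*$ denote summation over distinct indices. We use the unbiased cycle estimators (Chen et al. (2010); Kong and Valiant (2017))
$$\hat t_k=\frac{(n-k)!}{n!}\sum\nolimits^*(X_{i_1}'X_{i_2})(X_{i_2}'X_{i_3})\cdots(X_{i_k}'X_{i_1}),\qquad k=1,2,3 .$$
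Their leading fluctuations are described by the following lemma.

**Lemma 2.1:** *Let the $w_i$ be as in Assumption 1 and put $\xi_i=w_iw_i'-I$. Let $A$ be symmetric with $\|A\|_F=1$ and $\|A\|\to0$. Let $b$ be a unit vector with $\max_i|b_i|\to0$. Then*
$$V_k=\sum\nolimits^*b_{i_1}\cdots b_{i_k}\,\mathrm{tr}(A\xi_{i_1}\cdots A\xi_{i_k}),\qquad k=2,3,$$
*have bounded second moments, and $(V_2/2,V_3/\sqrt6)\xrightarrow{D}N_2(0,I_2)$.*

If $\Sigma$ is not scalar, Gauss quadrature gives unique nodes $a_0<a_1$ and positive weights $\nu_0,\nu_1$ with
$$\nu_0a_0^k+\nu_1a_1^k=t_k,\qquad k=0,1,2,3,\quad t_0=p .$$
Let $\rho$ be the minimum of $\mathrm{tr}\,q(\Sigma)^2$ over monic quadratics $q$.

**Theorem 2.2:** *There are $C,K$ depending only on $M$ with the following property. Let Assumptions 2 and 3 hold and $n\le r/K$. Let $Q$ be a uniformly distributed $p\times n$ matrix with orthonormal columns, and let $B\sim\mathrm{Beta}_n(\nu_1/2,\nu_0/2)$. Then*
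$$d_{TV}\big(Q'\Sigma Q,\ a_0I_n+(a_1-a_0)B\big)\le C\,\frac{n^2\rho}{t_2^2}\le CM\,\frac{\psi n^2}{r}.\tag{2}$$

The second inequality follows by taking $q(x)=x(x-t_2/t_1)$. For $n=1$, beta approximations to ratios of quadratic forms go back at least to Durbin and Watson (1951).

## 3. Test procedures and their limits

### 3.1. The four-moment tests at a projection

Let $T_1,T_2$ be the statistics of Yuan et al. (2021). They standardize $n\gamma_1$ and $n\gamma_2$, where $\gamma_1=\hat\alpha_4/\hat\alpha_2^2-\hat\alpha_2/\hat\alpha_1^2$ and $\gamma_2=\hat\alpha_4-2\hat\alpha_3+\hat\alpha_2$. The variances used are $v_1(c)=8c^2+96c+36$ and $v_2(c)=8c^2+24c+4$, where $p/n\to c\in(0,\infty)$.

Take normal data, and let $\Sigma$ be a projection of rank $m$ with $m/p\to\pi\in(0,1)$. Each $p\hat\alpha_k$ is a function of $n$ and the nonzero sample eigenvalues only. Hence $\hat\alpha_k$ is $m/p$ times the same estimator computed in the range of $\Sigma$. Their Theorems 3.1 and 3.2, applied in that range, give
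$$T_1\xrightarrow{D}N\Big(0,\frac{v_1(\pi c)}{\pi^2v_1(c)}\Big),\qquad T_2\xrightarrow{D}N\Big(0,\frac{\pi^2v_2(\pi c)}{v_2(c)}\Big).$$
Neither test is consistent here, although $\min_\sigma\|\Sigma-\sigma^2I\|_F^2\sim\pi(1-\pi)p$. By continuity, the limits persist when the zero eigenvalues are replaced by positive numbers that tend to zero fast enough.

### 3.2. A three-moment test

Put $\hat r=\hat t_1^2/\hat t_2$, $\hat\psi=\hat t_1\hat t_3/\hat t_2^2-1$ and
$$T_3=\frac{n\hat\psi}{\sqrt{6\hat r/n+4}},$$
with $T_3=0$ if $\hat t_2=0$. We reject when $T_3>z_\alpha$. The value of $\Delta$ is not needed.

**Theorem 3.1:** *Under Assumptions 1 and 2, let $n,r\to\infty$ and put $\kappa=n\psi/\sqrt{6r/n+4}$. If $\kappa$ is bounded, then $T_3-\kappa\xrightarrow{D}N(0,1)$. If $\kappa\to\infty$, then $T_3\to\infty$ in probability.*

The test therefore has asymptotic level $\alpha$ uniformly over $H_0$. If $n/r\to0$, its power is $\Phi(\mu-z_\alpha)+o(1)$ for every orientation of $\Sigma$.

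### 3.3. A lower bound for invariant tests

For a given test, let $\bar\beta(\Sigma)$ be its rejection probability at $O\Sigma O'$, averaged over a Haar orthogonal matrix $O$. Let $\Sigma_0$ be a flat matrix of rank $\lceil r\rceil$ with the same trace as $\Sigma$. When $n\le r$, a test of level $\alpha$ for (1) has $\bar\beta(\Sigma_0)\le\alpha$.

**Theorem 3.2:** *Let Assumptions 1–3 hold.*

*(i) There are $C,K$ depending only on $M$ such that, for $n\le r/K$, every invariant test satisfies*
$$\bar\beta(\Sigma)\le\bar\beta(\Sigma_0)+C(\mu+n/r).$$

*(ii) If $n\to\infty$ and $n/r\to0$, then invariant tests with $\bar\beta(\Sigma_0)\le\alpha+o(1)$ satisfy*
$$\bar\beta(\Sigma)\le\Phi\big((1-r/p)^{-3/2}\mu-z_\alpha\big)+o(1).\tag{3}$$

*(iii) For normal populations, (i) and (ii) hold for all tests and without Assumption 3, and the factor $(1-r/p)^{-3/2}$ can be deleted.*

The competing tests may use the population law and the spectrum of the alternative. Since $\mu$ is proportional to $n^{3/2}$, an invariant test can asymptotically save at most a fraction $r/p$ of the observations used by $T_3$. When $r/p\to0$, or the data are normal, the fourth and higher moments give no asymptotic gain.

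### 3.4. The cost of invariance

Under Assumption 1 a rotation changes the law of a non-normal $w_j$, so restricting to invariant tests can lose information. The next theorem shows that the loss can be exponential.

**Theorem 3.3:** *Let Assumption 1 hold with a known $\Delta\ne0$, and fix $\psi_0>0$. Consider matrices with $\|\Sigma\|\le M$ and $t_1\ge p/M$. There is a constant $C$, depending on $M$, $\psi_0$ and the population law, with the following property. If $n\ge C\log p$, some test of $\psi=0$ against $\psi\ge\psi_0$ has both error probabilities tending to zero uniformly as $p\to\infty$.*

On this class, Theorem 3.2(i) shows that invariant tests with $n=o(p^{1/3})$ have trivial average power against every alternative satisfying Assumption 3.

## 4. An example

Let 80% of the eigenvalues be $0$, 10% be $1$ and 10% be $3$. Then $r=0.16p$ and $\psi=0.12$. Suppose that average power $0.9$ is wanted at level $0.05$ as $p\to\infty$. The theorems give the following sample sizes.

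| Population | Tests | Insufficient | Sufficient |
|---|---|---|---|
| Any in Assumption 1 | Invariant | $6.9\,p^{1/3}$ | $8.3\,p^{1/3}$ |
| Normal | All | $8.2\,p^{1/3}$ | $8.3\,p^{1/3}$ |
| Known $\Delta\ne0$, class of Theorem 3.3 | All | not determined | $C\log p$ |

## 5. Concluding remarks

The hypothesis singled out by the Hölder criterion of Yuan et al. (2021) is flatness. Under Assumptions 1–3 with $n\to\infty$ and $n=o(r)$, three moments attain the best sample size of invariant tests up to the factor $1-r/p$. We have not removed this factor for non-normal populations with $r\asymp p$. We have also not found the exact optimal power for $n\asymp r$, or shown that $\log p$ is necessary in Theorem 3.3.

## Appendix A. Preliminary results on Wishart matrices

In Appendices A, C and E, constants depend only on $M$.

For a finite measure $\eta$ on $[0,M]$, put
$$t_k(\eta)=\int x^kd\eta,\qquad\tau(\eta)=\min_a\int(x-a)^2d\eta,\qquad\rho(\eta)=\min_q\int q^2d\eta,$$
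where $q$ ranges over monic quadratics. A multiset is identified with its counting measure. Call $\eta$ *regular* if $\tau\ge t_1/(256M^5)$ and $\tau\ge K_0n$, where $K_0$ is a sufficiently large constant.

Let $\eta^\sharp=\nu_0\delta_{a_0}+\nu_1\delta_{a_1}$ be the unique two-point measure with the same $t_0,\dots,t_3$. Its nodes lie in $[0,M]$ and are the roots of the minimizing $q$. With $d=a_1-a_0>0$,
$$\tau=\frac{d^2\nu_0\nu_1}{\nu_0+\nu_1},\qquad d\ge\frac{\tau}{t_1},\qquad\nu:=\min(\nu_0,\nu_1)\ge\frac{\tau}{M^2}.\tag{A1}$$
The middle inequality follows from $\tau\le\nu_1d^2\le d\,t_1$.

Let $W_n(\nu)$ be the standard Wishart law. Suppose that $\eta=\sum_j\nu_j\delta_{a_j}$ has weights that are integers or exceed $n-1$. Let $P_\eta$ be the law of $(U_1,U_2)=(\sum G_j,\sum a_jG_j)$ for independent $G_j\sim W_n(\nu_j)$. For small real symmetric $\Theta_1,\Theta_2$, its Laplace transform is
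$$\hat P_\eta=\mathbb Ee^{-\mathrm{tr}(\Theta_1U_1+\Theta_2U_2)/2}=\exp\Big(-\frac12\int\ell\,d\eta\Big),\tag{A2}$$
where $\ell(x)=\log\det L(x)$ and $L(x)=I+\Theta_1+x\Theta_2$. For any regular $\eta$ put $R_\eta=P_{\eta^\sharp}$.

We compare laws along smooth paths $P_s$. Each time we exhibit signed measures $\sigma_s$ with transforms $\partial_s\hat P_s$ and with exponential moments bounded along the path. Uniqueness of Laplace transforms then gives $P_b-P_a=\int_a^b\sigma_s\,ds$. So it suffices to bound the total variation norm, or *mass*, of $\sigma_s$.

Let $\mathcal D$ be the set of complex symmetric $n\times n$ matrices with $\|Z\|<1$. For $\nu>2n$, let $\pi_\nu$ be the probability on $\mathcal D$ with density proportional to $\det(I-Z\bar Z)^{\nu/2-n-1}$. We use the following Paley–Wiener theorem (Faraut and Korányi (1994), Section XIII.1). For $G\sim W_n(\nu)$, the map
$$f\mapsto\det(I-Z)^{-\nu/2}\,\mathbb E\big[f(G)e^{-\mathrm{tr}(Z(I-Z)^{-1}G)/2}\big]$$
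is unitary from $L^2(W_n(\nu))$ onto the holomorphic functions in $L^2(\pi_\nu)$. Taking a tensor product and using the Cauchy–Schwarz inequality gives the following rule.

**(A3)** *If $F$ is holomorphic on $\mathcal D^2$, then $\hat R_\eta\,F(Z_0,Z_1)$, evaluated at $Z_j=I-L(a_j)^{-1}$, is the transform of a measure of mass at most $\|F\|_2$. The norm is that of $L^2(\pi_{\nu_0}\otimes\pi_{\nu_1})$ and is assumed finite.*

On $\mathcal D^2$ define
$$L_j=(I-Z_j)^{-1},\qquad\Omega=L_0^{-1}L_1-I=(Z_1-Z_0)L_1,\qquad\zeta=\sum_{j=0,1}\frac{\|Z_j\|}{1-\|Z_j\|}.$$
We read $\mathrm{tr}\log(I+\Omega)$ as $\log\det(I-Z_0)-\log\det(I-Z_1)$. At the point used in (A3),
$$\ell(a_0+yd)=\ell(a_0)+\log\det(I+y\Omega).\tag{A4}$$

**Lemma A.1:** *For regular $\eta$ the following hold.*

*(a) $\|\zeta^k\|_2\le(Cn/\nu)^{k/2}$ for $1\le k\le25n$.*

*(b) $\|\mathrm{tr}\,\Omega^k\|_2\le(Cn/\nu)^{k/2}$ for $1\le k\le n+3$.*

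*(c) Let $h$ be a linear combination, with bounded coefficients, of $z,z^2,z^3,\log(1+z)$ and $z/(1+z)$. If $h(z)=O(z^k)$ at zero, where $2\le k\le4$, then $\|\mathrm{tr}\,h(\Omega)\|_2\le C(n/\nu)^{k/2}$.*

*(d) $\|\mathrm{tr}\,\Omega^3-\mathrm{tr}(Z_1-Z_0)^3\|_2\le C(n/\nu)^2$.*

*Proof.* By the Jacobian of the Takagi factorization, the eigenvalues of $Z_j\bar Z_j$ have density proportional to $\prod_{i<l}|s_i-s_l|\prod_i(1-s_i)^{\nu_j/2-n-1}$. This is a real matrix beta density. Hence $u=\|Z_j\|^2/(1-\|Z_j\|^2)$ is distributed as the largest eigenvalue of $G\tilde G^{-1}$, for independent $G\sim W_n(n+1)$ and $\tilde G\sim W_n(\nu_j-n-1)$.

Standard Gaussian singular value bounds (Chen and Dongarra (2005)) give $\mathbb E\|G\|^k\le(Cn)^k$ and $\mathbb E\|\tilde G^{-1}\|^k\le(C/\nu)^k$ for $k\le50n$. For non-integer $\nu_j$, note that $\tilde G$ dominates a $W_n(\lfloor\nu_j\rfloor-2n-1)$ matrix. Since $\|Z_j\|/(1-\|Z_j\|)\le2(\sqrt u+u)$, part (a) follows.

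Next, $\det(I-Z\bar Z)$ is the determinant of $\left(\begin{smallmatrix}I&Z\\ \bar Z&I\end{smallmatrix}\right)$, whose eigenvalues lie in $(0,2)$. Thus $-\log\det(I-Z\bar Z)$ has Hessian at least $1/2$ in the Frobenius metric. An integrable holomorphic $F$ has mean $F(0)$, by circular symmetry. The inequality of Brascamp and Lieb (1976) therefore gives
$$\|F-F(0)\|_2\le C\nu^{-1/2}\|\nabla F\|_2 .$$

We have $\|\Omega\|\le2\zeta$, $\|L_j\|\le1+\zeta$ and $\|(I+\Omega)^{-1}\|\le2(1+\zeta)$. Differentiating $\Omega$ gives
$$|\nabla\,\mathrm{tr}\,h(\Omega)|\le C\sqrt n\,(1+\zeta)^2\|h'(\Omega)\| .$$
Taking $h=z^k$ and using (a) proves (b). In (c), $h'(z)$ is $z^{k-1}(1+z)^{-2}$ times a polynomial of degree at most three with bounded coefficients. The gradient is then at most $C\sqrt n\,\zeta^{k-1}(1+\zeta)^7$, and (a) applies. For (d), expand $\Omega=(Z_1-Z_0)(I+Z_1L_1)$. Each remaining term has at least four factors $Z_j$, so the same gradient bound holds with $k=4$. ∎

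**Lemma A.2:** *Let $\eta_0,\eta_1$ be regular with the same $t_0$ and $t_1$. Put $\eta_s=(1-s)\eta_0+s\eta_1$, $\epsilon_k=t_k(\eta_1)-t_k(\eta_0)$ and $\tau_*=\min_j\tau(\eta_j)$. Then $\partial_s\hat R_{\eta_s}=\hat R_{\eta_s}F_s$, where*
$$\Big\|F_s+\frac{\epsilon_3}{6d^3}\mathrm{tr}(Z_1-Z_0)^3\Big\|_2\le C\Big(|\epsilon_2|\frac n{\tau_*}+|\epsilon_3|\frac{n^2}{\tau_*^2}\Big).$$
*In particular, $d_{TV}(R_{\eta_0},R_{\eta_1})\le C\{|\epsilon_2|\,n/\tau_*+|\epsilon_3|(n/\tau_*)^{3/2}\}$.*

*Proof.* Each $\eta_s$ is regular, since $\tau(\eta_s)$ is affine in $s$. The derivative of $\int\ell\,d\eta_s^\sharp$ involves only $\ell$ and $\ell'$ at the nodes. We may therefore replace $\ell$ by its cubic Hermite interpolant. In divided differences,
$$-2F_s=\epsilon_2\,\ell[a_0,a_0,a_1]+\{\epsilon_3-(2a_0+a_1)\epsilon_2\}\,\ell[a_0,a_0,a_1,a_1].$$
By (A4), these divided differences equal $d^{-2}\mathrm{tr}\,h_2(\Omega)$ and $d^{-3}\mathrm{tr}\,h_3(\Omega)$, where
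$$h_2=\log(1+z)-z,\qquad h_3=z+\frac z{1+z}-2\log(1+z)=\frac{z^3}3+O(z^4).$$
Now apply (A1), Lemma A.1 and (A3). ∎

## Appendix B. Proof of Lemma 2.1

The covariance operator of $\xi_i$ has norm at most $2+|\Delta|$. By independence, every coefficient tensor $\mathcal T$ satisfies
$$\mathbb E\langle\mathcal T,\xi_1\otimes\cdots\otimes\xi_k\rangle^2\le(2+|\Delta|)^k\|\mathcal T\|_F^2.\tag{B1}$$
The tensor of $\mathrm{tr}(A_1\xi_1\cdots A_k\xi_k)$ has norm $\prod_l\|A_l\|_F$, and terms with different index sets are orthogonal. This bounds the second moments.

The part of the tensor that multiplies the diagonal of a given $\xi_i$ has squared norm $\sum_a(A^2)_{aa}^2\le\|A\|^2$. Deleting the diagonals of all the $\xi_i$ thus changes $V_k$ by $o(1)$ in $L^2$. What remains is a multilinear homogeneous sum of degree $2k$. For such sums with bounded variances, joint asymptotic normality under normal inputs implies the same limit under independent standardized inputs with bounded third absolute moments (Nourdin et al. (2010), Theorem 1.2). So we may assume normality.

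In the normal case, first rotate $A$ to diagonal form and then delete the diagonals. This leaves
$$\sum\nolimits_i^*\sum\nolimits_a^*\prod_{l=1}^kb_{i_l}A_{a_la_l}\,w_{a_li_l}w_{a_{l+1}i_l},\qquad a_{k+1}=a_1 .$$
Every bipartite $2k$-cycle is listed $2k$ times, so the variance tends to $2k$.

View the coefficient kernel as a matrix by splitting the $2k$ edge positions into two nonempty sets. Some vertex of the cycle meets both sets, so this matrix is block diagonal according to the label of that vertex. Each block has Frobenius norm at most $\max(\|A\|,\max_i|b_i|)$. Hence the matrix has spectral norm $o(1)$ and Frobenius norm at most one.

Every nontrivial contraction of the symmetrized kernel is an average of products of two such matrices, so it tends to zero. The theorems of Nualart–Peccati and Peccati–Tudor (Nourdin and Peccati (2012), Theorems 5.2.7 and 6.2.3) now give joint normality. The two sums are uncorrelated because their degrees differ. ∎

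## Appendix C. Proof of Theorem 2.2

Put $g=1/(2M)$. We first treat two narrow groups of eigenvalues, and then add the others one at a time.

**Lemma C.1:** *Let $J_0,J_1\subset[0,M]$ be multisets of size $m\ge K_1n$, with $K_1$ a sufficiently large constant. Suppose that each has diameter at most $\theta$ and that $\min J_1-\max J_0\ge g$. Then $J=J_0\cup J_1$ satisfies $d_{TV}(P_J,R_J)\le Cm\theta^2$.*

*Proof.* Let $\bar J$ replace each element by its group mean. Both $J$ and $\bar J$ are regular, and $P_{\bar J}=R_{\bar J}$. Their second and third power sums differ by $O(m\theta^2)$. By Lemma A.2, it suffices to compare $P_J$ with $P_{\bar J}$.

*Step 1: a rotation identity.* Let $e_i$ be the deviations from the group means, and $E_0,E_1$ the corresponding diagonal matrices. Put $\Lambda_s=\mathrm{diag}(\bar J)+s(E_0\oplus E_1)$. Let $\Gamma$ be a $2m\times n$ standard normal matrix with rows $\gamma_i'$ and blocks $\Gamma_0,\Gamma_1$. For smooth compactly supported $\varphi$ with $|\varphi|\le1$, put
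$$f(s)=\mathbb E\varphi(\Gamma'\Gamma,\Gamma'\Lambda_s\Gamma).$$
Derivatives of $\varphi$ below refer to its second argument.

Let $H_{ij}=\gamma_i\gamma_j'+\gamma_j\gamma_i'$. Rotating rows $i$ and $j$ does not change $\mathbb E\langle\nabla\varphi,H_{ij}\rangle$. For $i,j$ in the same group, differentiation in the angle gives
$$2\,\mathbb E\langle\nabla\varphi,\gamma_i\gamma_i'-\gamma_j\gamma_j'\rangle=s(e_i-e_j)\,\mathbb E\nabla^2\varphi(H_{ij},H_{ij}).$$
The $e_i$ sum to zero in each group. Summing over ordered pairs within groups, we get
$$f'(s)=\frac s{4m}\sum_{i,j}(e_i-e_j)^2\,\mathbb E\nabla^2\varphi(H_{ij},H_{ij})=\sum_B\mathbb E\langle\nabla\partial_B\varphi,H_B\rangle .$$
Here $B$ runs over an orthonormal basis of the symmetric matrices, and
$$H_B=\frac sm\sum_{k=0,1}\Gamma_k'\,[E_k,[E_k,\Gamma_kB\Gamma_k']]\,\Gamma_k .$$

*Step 2: inverse moments.* Put $\bar\Gamma=\Gamma/\sqrt m$, $Y=(\bar\Gamma,\Lambda_s\bar\Gamma)$, $\Xi=(Y'Y)^{-1}$ and $\omega=1+\|\bar\Gamma\|+\|\Xi\|$. Let $(x,y)$ be a unit vector in $\mathbb R^{2n}$. Since the groups are separated, $|x+\lambda y|\ge1/C$ for all diagonal entries $\lambda$ of $\Lambda_s$ in at least one group. Hence $\mathbb P(|Y\binom xy|\le2\epsilon)\le(C\epsilon)^m$. An $\epsilon^2$-net gives, for $0<\epsilon<1$,
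$$\mathbb P(s_{\min}(Y)\le\epsilon)\le\mathbb P(\|Y\|>1/\epsilon)+(3/\epsilon^2)^{2n}(C\epsilon)^m .$$
Any fixed moment of $\omega$ is therefore bounded when $K_1$ is large.

*Step 3: two integrations by parts.* For a symmetric matrix $H=H(\Gamma)$, put $u[H]=\frac1{2\sqrt m}Y\Xi\binom0H$. Then $\Gamma'u[H]=0$ and $\Gamma'\Lambda_su[H]=H/2$. Thus $(\Gamma'\Gamma,\Gamma'\Lambda_s\Gamma)$ has derivative $(0,H)$ along $u[H]$. With the Gaussian divergence $\partial^*u=\langle\Gamma,u\rangle-\mathrm{div}\,u$,
$$\mathbb E\langle\nabla\varphi,H\rangle=\mathbb E[\varphi\,\partial^*u[H]],\qquad\partial^*u[H]=-\mathrm{div}\,u[H].$$
For the fields used here, this is justified by Step 2 and a smooth cutoff in $\mathrm{tr}\,\Xi$. Applying it twice gives
$$f'(s)=\mathbb E[\varphi\,\partial^*u[\tilde H]],\qquad\tilde H=\sum_B(\partial^*u[H_B])\,B .$$

Call a *word* a product of boundedly many factors. Each factor is $\bar\Gamma$, $\bar\Gamma'$, $\Xi$, a deterministic matrix of bounded norm, or $m^{-1}$ times the trace of such a product. All matrix dimensions are at most $2m$, and all sums of words below have boundedly many terms.

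The field $u[H_B]$ is $\sqrt m\,\theta^2$ times a sum of terms $A_1BA_2$, where $A_1,A_2$ are words without trace factors. The derivative of such a term in $\bar\Gamma$ is a sum of maps $U\mapsto A_3UA_4$ and $U\mapsto A_3U'A_4$, in which $B$ occurs once. These maps have traces $\mathrm{tr}A_3\,\mathrm{tr}A_4$ and $\mathrm{tr}(A_3'A_4)$. Consequently $\tilde H$ is $m\theta^2$ times a sum of words, and $u=u[\tilde H]$ is $\sqrt m\,\theta^2$ times a sum of words.

A word has spectral norm at most $C\omega^C$. Its derivative in $\bar\Gamma$ obeys the same bound as an operator between Frobenius norms. Therefore
$$\|u\|_F\le Cm\theta^2\omega^C,\qquad\|\nabla_\Gamma u\|_F\le C\sqrt{mn}\,\theta^2\omega^C .$$
The standard inequality $\mathbb E(\partial^*u)^2\le\mathbb E\|u\|_F^2+\mathbb E\|\nabla u\|_F^2$ yields $|f'(s)|\le Cm\theta^2$. Integrate over $s\in[0,1]$. ∎

**Lemma C.2:** *If the multisets $J$ and $J'=J\cup\{x\}$ are regular, then*
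$$d_{TV}(P_{J'},R_{J'})\le d_{TV}(P_J,R_J)+C\,\frac{n^2}{\tau(J)^2}\{\rho(J')-\rho(J)\}.$$

*Proof.* Since $P_{J'}=P_J*P_{\{x\}}$, it suffices to compare $R_{J'}$ with $R_J*P_{\{x\}}$.

*Step 1: a path with constant moments.* Let $(a_j^*,\nu_j^*)$ be the quadrature of $J'$, labelled so that $a_0^*$ is the node nearer to $x$. In this proof $d=a_1-a_0$ may be negative. Move $s$ from $a_0^*$ to $x$ and put
$$\eta_s=\nu_0\delta_{a_0}+\nu_1\delta_{a_1}+\delta_s .$$
The parameters start at $(a_0^*,a_1^*,\nu_0^*-1,\nu_1^*)$. With $y=(s-a_0)/d$, they solve
$$\dot\nu_0=-\dot\nu_1=\frac{6y(1-y)}d,\qquad\nu_0\dot a_0=-(1-y)(1-3y),\qquad\nu_1\dot a_1=y(2-3y).$$
While the nodes are bounded and separated, $\dot\nu_j=O(1)$ and $\dot a_j=O(1/\nu_j)$. By (A1), for large $K_0$ the solution exists on the whole interval and satisfies
$$|d|\ge1/C,\qquad\nu_j\ge\tau(J)/(2M^2),\qquad|y|\le C|x-a_0^*| .$$
Lemma A.1 applies along the path, because its proof needs only that $\nu/n$ be large.

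These equations make $\partial_s\int\ell\,d\eta_s$ equal to the derivative at $s$ of $\ell$ minus its cubic Hermite interpolant at $a_0,a_1$. This expression vanishes for cubic polynomials, so $t_0,\dots,t_3$ are constant. Hence $P_{\eta_s}$ runs from $R_{J'}$ to $R_J*P_{\{x\}}$.

*Step 2: the speed of the path.* By (A2) and (A4),
$$\partial_s\hat P_{\eta_s}=-\frac y{2d}\,\hat P_{\eta_s}\,\mathrm{tr}\,h(\Omega),$$
$$h(z)=-\frac{z^2}{1+yz}-6(1-y)\log(1+z)+(4-3y)z+\frac{(2-3y)z}{1+z}=O(z^4).$$
The first term may have poles in $\mathcal D^2$, so we expand it:
$$\frac{z^2}{1+yz}=z^2-yz^3+\sum_{k=4}^{n+3}(-y)^{k-2}z^k+\frac{(-y)^{n+2}z^{n+4}}{1+yz}.$$
Omit the last term for the moment. By Lemma A.1(b) and (c), the rest of $\mathrm{tr}\,h(\Omega)$ has norm at most $C(n/\nu)^2$. By (A3), followed by convolution with $P_{\{s\}}$, it corresponds to a measure of at most that mass.

For the last term, use $(I+y\Omega)^{-1}=L(s)^{-1}L_0$. With $\gamma\sim N(0,I_n)$,
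$$\det L(s)^{-1/2}\,\mathrm{tr}\{\Omega^{n+4}(I+y\Omega)^{-1}\}=\mathbb E\big[\gamma'L_0\Omega^{n+4}\gamma\;e^{-\gamma'(\Theta_1+s\Theta_2)\gamma/2}\big].$$
For fixed $\gamma$, apply (A3) to the holomorphic function $\gamma'L_0\Omega^{n+4}\gamma$. Translate the resulting measure by $(\gamma\gamma',s\gamma\gamma')$ and average over $\gamma$. By Lemma A.1(a), this term contributes mass at most $n(Cn/\nu)^{(n+4)/2}\le C(n/\nu)^2$.

*Step 3: integration.* We obtain
$$d_{TV}(R_{J'},R_J*P_{\{x\}})\le C\,n^2(x-a_0^*)^2/\tau(J)^2 .$$
Let $q$ be the minimizing quadratic for $J'$. Then $|q(x)|\ge|x-a_0^*|\,|a_1^*-a_0^*|/2$ and $\rho(J')\ge\rho(J)+q(x)^2$. The lemma follows from (A1). ∎

*Proof of the theorem.* Scale so that $t_1=t_2=r$. The spectrum then lies in $[0,M]$ and has $\tau=r(1-r/p)\ge r/M$.

Put $k=\lfloor r/(4M^3)\rfloor$. Let $l$ and $u$ be the $k$th smallest and $k$th largest eigenvalues. Then
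$$r/M\le\sum_i(\lambda_i-l)^2\le2kM^2+(u-l)r,$$
so $u-l\ge g$.

Let $q$ be the minimizing quadratic and put $v=\sqrt{2\rho/k}$. At least $k/2$ of the $k$ smallest eigenvalues satisfy $|q|\le v$, and so do at least $k/2$ of the $k$ largest. Take distinct $x,x'$ in one of these two groups and $x''$ in the other. The identity $q[x,x',x'']=1$ gives $|x-x'|\le v(2/g+M/g^2)$. Both groups therefore have diameter at most $Cv$.

Let $m=K_1n$, with $K_1$ a large integer. For large $K$ there is an integer $h\ge0$ with $k/4<2^hm\le k/2$. Keep $2^hm$ elements of each group. Repeatedly split each group at its median and retain the narrower half. This yields
$$J^{(0)}\subset\cdots\subset J^{(h)},$$
where $J^{(j)}$ consists of two groups of size $m_j=2^jm$ and diameter at most $Cvm_j/r$. A quadratic with one root in each group shows that
$$\rho(J^{(j)})\le Cv^2m_j^3/r^2,\qquad\text{while}\qquad\tau(J^{(j)})\ge g^2m_j/2 .$$

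Add the eigenvalues one at a time, passing through these sets and ending with the full spectrum $J$. Between $J^{(j)}$ and $J^{(j+1)}$ we have $t_1\le4Mm_j$. After $J^{(h)}$ we have $t_1\le r\le8M^3k$. Since $\tau$ increases under inclusion, all sets encountered are regular. Lemmas C.1 and C.2 give
$$d_{TV}(P_J,R_J)\le C\frac{v^2m^3}{r^2}+C\sum_{j<h}\frac{n^2}{m_j^2}\cdot\frac{v^2m_{j+1}^3}{r^2}+C\frac{n^2\rho}{r^2}\le C\frac{n^2\rho}{r^2}.\tag{C1}$$
Finally, the map $(U_1,U_2)\mapsto U_1^{-1/2}U_2U_1^{-1/2}$ sends $P_J$ and $R_J$ to the two laws in (2). ∎

## Appendix D. Proof of Theorem 3.1

Scale so that $t_1=t_2=r$. Put $D=r\psi=\sum_i\lambda_i(\lambda_i-1)^2$, $c=r/n$ and $s=\sqrt{6c^3+4c^2}$. Then $\kappa=D/s$.

Let $S_1(A)$, $S_2(A)$ and $S_3$ be the averages, over distinct indices, of $\mathrm{tr}(A\xi_i)$, $\mathrm{tr}(A\xi_i\Sigma\xi_j)$ and $\mathrm{tr}(\Sigma\xi_i\Sigma\xi_j\Sigma\xi_k)$. Then
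$$\hat t_1=r+S_1(\Sigma),\qquad\hat t_2=r+2S_1(\Sigma^2)+S_2(\Sigma),\qquad\hat t_3=t_3+3S_1(\Sigma^3)+3S_2(\Sigma^2)+S_3 .$$
By (B1), $S_1(A)=O_P(\|A\|_F/\sqrt n)$ and $S_2(A)=O_P(\|A\|_F\sqrt r/n)$. Thus $\hat t_1-r$ and $\hat t_2-r$ are $O_P(\sqrt c+c)=o_P(r)$.

Put $\hat D=\hat t_3-\hat t_2^2/\hat t_1$. Direct substitution gives
$$\hat D=D+S_2(\Sigma)+S_3+S_1(3\Sigma^3-4\Sigma^2+\Sigma)+3S_2(\Sigma^2-\Sigma)-\frac{(\hat t_2-\hat t_1)^2}{\hat t_1}.$$
By Assumption 2, both $3\Sigma^3-4\Sigma^2+\Sigma$ and $\Sigma^2-\Sigma$ have squared Frobenius norm $O(D)$. The last three terms are therefore
$$O_P\big(\sqrt{Dc/r}+\sqrt{Dc/n}+c/r+c/n\big)=o_P(D+s).$$
Lemma 2.1, with $A=\Sigma/\sqrt r$ and $b_i=n^{-1/2}$, gives $(S_2(\Sigma)+S_3)/s\xrightarrow{D}N(0,1)$. Since $T_3=(1+o_P(1))\hat D/s$, both assertions follow. ∎

## Appendix E. Proof of Theorem 3.2

*Reduction.* Write $W=Q_0(W'W)^{1/2}$, where $Q_0$ has orthonormal columns. For Haar $O$, the matrix $Q=O'Q_0$ is uniform and independent of $W$. At covariance $O\Sigma O'$,
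$$X'X=(W'W)^{1/2}\,(Q'\Sigma Q)\,(W'W)^{1/2}.$$
An invariant test is thus a randomized test based on $Q'\Sigma Q$, and the randomization does not depend on $\Sigma$. Let $J$ and $J_0$ be the spectra of $\Sigma$ and $\Sigma_0$. It follows that some measurable $\varphi$ with values in $[0,1]$ satisfies
$$\bar\beta(\Sigma)=\int\varphi\,dP_J,\qquad\bar\beta(\Sigma_0)=\int\varphi\,dP_{J_0}.$$

Scale so that $t_1=t_2=r$, and put $D=r\psi$. Both spectra are regular and have the same $t_0,t_1$. Also $P_{J_0}=R_{J_0}$, because $J_0$ has two distinct values. Along $\eta_s=(1-s)J_0+sJ$,
$$\epsilon_2=O(1),\qquad\epsilon_3=D+O(1),\qquad\tau(\eta_s)=r(1-r/p)+O(1).$$
By (C1) and $\rho\le MD$,
$$d_{TV}(P_J,R_J)\le C\mu\sqrt{n/r}.\tag{E1}$$

*Part (i).* Combine (E1) with Lemma A.2.

*Part (ii).* The bound is trivial along subsequences with $\mu\to\infty$, so assume that $\mu$ is bounded. Put $\mu^*=(1-r/p)^{-3/2}\mu$ and $\beta(s)=\int\varphi\,dR_{\eta_s}$. By Lemma A.2, uniformly in $s$,
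$$\Big\|F_s+\frac D{6d^3}\mathrm{tr}(Z_1-Z_0)^3\Big\|_2\to0 .$$

We now represent the cubic term by a random weight. Put $m_j=\lfloor\nu_j\rfloor-n$. Write the two Wishart matrices defining $R_{\eta_s}$ as
$$G_j=\sum_{i\in I_j}\gamma_i\gamma_i'+\tilde G_j,\qquad|I_j|=m_j,$$
with independent $\gamma_i\sim N(0,I_n)$ and $\tilde G_j\sim W_n(\nu_j-m_j)$. Let $\xi_i=\gamma_i\gamma_i'-I$. For $i\in I_j$,
$$\mathbb E\big[\xi_i\,e^{-\gamma_i'(L_j-I)\gamma_i/2}\big]=-(\det L_j)^{-1/2}Z_j .$$
For distinct $i_l\in I_{j_l}$, weighting by $\mathrm{tr}(\xi_{i_1}\xi_{i_2}\xi_{i_3})$ therefore multiplies the Laplace transform by $-\mathrm{tr}(Z_{j_1}Z_{j_2}Z_{j_3})$.

Put $b_i=1/m_1$ on $I_1$ and $b_i=-1/m_0$ on $I_0$. Averaging over each type of triple shows that $-\mathrm{tr}(Z_1-Z_0)^3$ corresponds to the weight
$$\sum\nolimits^*b_{i_1}b_{i_2}b_{i_3}\{1+O(1/r)\}\,\mathrm{tr}(\xi_{i_1}\xi_{i_2}\xi_{i_3}),$$
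with deterministic correction factors. By (B1), these factors have a relative effect $O(1/r)$ in $L^2$. By (A1), $|b|^2=1/m_0+1/m_1=(1+o(1))d^2/\tau$.

Apply Lemma 2.1 with $A=I_n/\sqrt n$ and weights $b/|b|$. Since $D(n/\tau)^{3/2}/\sqrt6=\mu^*+o(1)$, we obtain, uniformly for almost all $s$,
$$\beta'(s)=\mu^*\,\mathbb E[\varphi Y_s]+o(1).$$
Here $Y_s=V_3/\sqrt6$ has bounded second moment, and it converges to $N(0,1)$ along every sequence of values of $s$. It can therefore be coupled with a standard normal variable with $L^1$ error $o(1)$, uniformly in $s$. The Neyman–Pearson lemma now gives
$$\beta'(s)\le\mu^*\,\Phi'\big(\Phi^{-1}(\beta(s))\big)+o(1).$$

Fix $\epsilon>0$ and put $y(s)=\Phi(\epsilon-z_\alpha+(\mu^*+\epsilon)s)$. For large $n$ we have $\beta(0)<y(0)$. Also $\beta'<y'$ almost ever$\vphantom{.}$ywhere near any point where $\beta=y$. A first crossing is therefore impossible, and $\beta(1)\le y(1)$. Using (E1) and letting $\epsilon\downarrow0$ proves (3).

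*Part (iii).* For normal data, $OX$ has the law of a sample with covariance $O\Sigma O'$. Averaging a test over rotations thus makes it invariant without changing $\bar\beta$. Moreover, the law of $X'X$ depends only on the nonzero eigenvalues. Append zero eigenvalues to $\Sigma$ and $\Sigma_0$ until the dimension exceeds $r^2$, and apply (i) and (ii) in that dimension. ∎

## Appendix F. Proof of Theorem 3.3

We estimate $t_{1/2}=\mathrm{tr}\,\Sigma^{1/2}$ from fourth cumulants, using the standard devices of median-of-means and thresholding.

Let $A=\Sigma^{1/2}$ and $B=(A_{ab}^2)$. The matrix $B$ is nonnegative definite by the Schur product theorem. Its entries are nonnegative and its row sums are at most $M$. For one observation $x=Aw$,
$$\mathbb Ex_a^2x_b^2-\Sigma_{aa}\Sigma_{bb}-2\Sigma_{ab}^2=\Delta\,(B^2)_{ab}.\tag{F1}$$

The variables $x_a^4$ are uniformly integrable over the class. To see this, split each component of $w$ into a bounded centred part and a centred part that is small in $L^4$. The first parts contribute a bounded eighth moment, and the second parts a small fourth moment. So the weak law of large numbers holds uniformly for $x_a^2x_b^2$ and $x_ax_b$.

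Split the sample into $\lceil10\log p\rceil$ equal blocks, and estimate each moment in (F1) by the median of its block means. Fix $\epsilon>0$. For a large enough constant block size, each block mean has any prescribed accuracy with probability at least $0.9$. Hoeffding's inequality and a union bound then give a symmetric estimate of $B^2$ with all entries accurate to $\epsilon$, with probability at least $1-2/p$.

Set to zero its entries that are at most $2\epsilon$, and call the result $\tilde B$. Each squared entrywise error is at most $3\epsilon(B^2)_{ab}$. Hence $\|\tilde B-B^2\|_F^2\le3\epsilon M^2p$.

Let $\hat B$ be the square root of the positive part of $\tilde B$. Let $(y_i,u_i)$ and $(z_j,v_j)$ be the eigenpairs of $\tilde B$ and $B^2$. Then
$$\|\hat B-B\|_F^2\le\sum_{i,j}|y_i-z_j|(u_i'v_j)^2\le\sqrt p\,\|\tilde B-B^2\|_F .$$
Since $A_{aa}=B_{aa}^{1/2}$, the estimator $\hat t_{1/2}=\sum_a\hat B_{aa}^{1/2}$ satisfies
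$$|\hat t_{1/2}-t_{1/2}|/p\le\big(\|\hat B-B\|_F^2/p\big)^{1/4}\le(3\epsilon M^2)^{1/8}.$$

Finally put $\chi=t_{1/2}t_2^{1/2}t_1^{-3/2}-1$ and $s_i=(\lambda_it_1/t_2)^{1/2}\le M$. Since $\sum s_i^2=\sum s_i^4=r$,
$$\chi=\frac1{2r}\sum_is_i(s_i-1)^2(s_i+2),\qquad\psi=\frac1r\sum_is_i^2(s_i^2-1)^2 .$$
Thus $\chi=0$ when $\psi=0$, and $\chi\ge\chi_0:=\psi_0/\{2M(M+1)\}$ when $\psi\ge\psi_0$.

By Appendix D, $\hat t_1/t_1$ and $\hat t_2/t_2$ tend to one in probability, uniformly over the class. For small enough $\epsilon$, the plug-in estimate of $\chi$ is therefore within $\chi_0/3$ of $\chi$ with probability tending to one uniformly. Reject when it exceeds $\chi_0/2$. ∎
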